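# Exact Robust PCA in Time Nearly Linear in the Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $\mu$-incoherent $d\times d$ matrix of rank $r$ after a fraction $\alpha$ of each row and column has been corrupted arbitrarily. For well-conditioned matrices, Yi, Park, Chen and Caramanis reach accuracy $\varepsilon$ in time $O(rd^2\log(1/\varepsilon))$ when $\alpha\lesssim1/(\mu r^{1.5})$. We give a randomized algorithm that tolerates the optimal order $\alpha\lesssim 1/(\mu r)$ and recovers the matrix *exactly* in
$$O(rd\log d)+\widetilde O(\mu^2r^2+r^\omega)$$
arithmetic operations, where $\omega<2.38$ is the exponent of matrix multiplication. Neither the condition number nor an accuracy parameter appears. We also show that $\Omega(rd\log d+\mu^2r^2)$ entries must be read. For constant $\mu\ge4$ and $r\le d^{0.72}$, the complexity of the problem is therefore $\Theta(rd\log d)$.

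## 1 Introduction

A $d\times d$ matrix of rank $r$ is described by about $2rd$ numbers. *Robust principal component analysis* (robust PCA) asks for such a description after some entries have been overwritten. Yi, Park, Chen and Caramanis [26] showed that gradient descent finds one at about the cost $O(rd^2)$ of a truncated singular value decomposition (SVD). With subsampling, their running time is nearly linear in $d$ but quartic in $r$.

This paper gives an algorithm whose running time, over a wide range of ranks, is the size of the answer times $\log d$. We also prove that this logarithm is necessary.

### 1.1 The Model and Related Work

The input is $Y=M^*+S^*$. The matrix $M^*$ has rank $r$, incoherence $\mu$ and condition number $\kappa$. At most a fraction $\alpha$ of any row or column of $S^*$ is nonzero. In this section the matrices are $d\times d$.

The first guarantees used convex programming [4, 5], which tolerates the optimal order $\alpha\asymp1/(\mu r)$ [13]. Alternating projections [20] attain that order in time $O(r^2d^2\log(1/\varepsilon))$. The main result of [26] for fully observed data, Corollary 1 there, gives time $O(\kappa rd^2\log(1/\varepsilon))$ provided
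$$\alpha\lesssim\min\Big\{\frac1{\mu(\kappa r)^{1.5}},\ \frac1{\mu\kappa^2r}\Big\}.$$
Their subsampled algorithm takes time $O(\mu^3r^4d\log d\log(1/\varepsilon))$ for constant $\kappa$. Later accelerated and preconditioned methods [1, 24] still spend order $rd^2$ per iteration.

The fastest guarantee with optimal robustness that we know of is due to Cherapanamjeri, Gupta and Jain [6]. In our normalization of $\mu$, its running time is $\widetilde O(\mu^2r^3d\log^2(1/\varepsilon))$.

Closest to our algorithm in outline are methods that solve robust PCA on sampled submatrices and then extend the solution. They include $\ell_1$ filtering [17], divide-and-conquer factorization [18] and robust CUR decomposition [2]. Their extension steps use regressions or dense products, which cost at least order $r^2d$ with classical multiplication.

The same order appears in recent work on matrix completion, where there are no corruptions but the observed positions cannot be chosen [16, 3, 12]. For example, Hariri [12] obtains time $O(\mu r^2d\log^2d\log(2r/\varepsilon))$ at the optimal sampling rate.

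### 1.2 Our Contributions

1. For $\alpha\le c/(\mu r)$, we recover $M^*$ exactly in $O(rd\log d)+\widetilde O(\mu^2r^2+r^\omega)$ operations. The leading term improves on [6] by a factor of order $\mu^2r^2$. Compared with [26], we also gain a factor $\sqrt r$ in robustness and remove all dependence on $\kappa$ and $\varepsilon$.

2. The main ingredient is an iteration that contracts the *number of wrong rows and columns*, instead of a norm of the error. It never compares magnitudes of entries, so the spectrum of $M^*$ plays no role. For integer data it can be run modulo a prime.

3. We prove that every algorithm must read $\Omega(rd\log d+\mu^2r^2)$ entries.

These results concern the fully observed, noiseless model of [26]. We make no claim about its partially observed model or about dense noise. The constants are large, and we report no experiments.

### 1.3 Organization and Notation

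Section 2 states the assumptions, Section 3 the algorithms and Section 4 the results. The proofs are in Sections 5 and 6, and Appendix A collects standard tools.

We write $A_{IJ}$ for the submatrix with rows $I$ and columns $J$, and a colon stands for all indices. A *line* is a row or a column. The notation $\widetilde O$ hides a fixed power of $\log d$. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

## 2 Problem Setup

Let $Y=M^*+S^*\in\mathbb R^{d_1\times d_2}$ and $d=\max\{d_1,d_2\}\ge2$. The assumptions are those of [26].

(i) $M^*$ has rank $r\geq1$, and its compact SVD $U^*\Sigma^*V^{*\top}$ satisfies $\|U^*_{i:}\|_2^2\le\mu r/d_1$ and $\|V^*_{j:}\|_2^2\le\mu r/d_2$ for all $i,j$.

(ii) $S^*$ has at most $\alpha d_2$ nonzeros in each row and at most $\alpha d_1$ in each column. Their positions and values are arbitrary.

The algorithm knows $r$ and $\mu$, and we may assume $\mu r\le d$. Reading an entry, an exact arithmetic operation, a comparison and a random draw each cost one operation. All probabilities refer to the algorithm's own randomness.

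The output is a *skeleton* of $M^*$. It consists of $C=M^*_{:J_0}$, $R=M^*_{I_0:}$ and a nonsingular $r\times r$ matrix $W=M^*_{I_0J_0}$, so that
$$M^*=CW^{-1}R.$$

We use the parameters
$$L=\lceil\log_2d\rceil,\qquad s=4L,\qquad w=10^4s,\qquad m=\lceil2w\mu r\rceil,\qquad \ell=\lceil\log_2m\rceil ,$$
and draw random coefficients from $\Gamma=\{1,\dots,(md)^4\}$.

Incoherence enters only through the following property. A matrix is *row-redundant* if deleting any $x$ rows lowers its rank by at most $x/w$. It is *redundant* if its transpose is row-redundant as well.

The rank lost by deleting a set $D$ of rows is the dimension of the space of vectors in the column span that are supported on $D$. Hence every column submatrix of a row-redundant matrix is row-redundant.

## 3 Algorithms

Algorithm 1 has two phases. The first samples an $m\times m$ submatrix $\bar Y=\bar M+\bar S$, called the *core*, and removes all its corruptions. The second uses $\bar M$ to correct $r$ columns and $r$ rows of $Y$. In the second phase, indices of the core also denote the corresponding indices of $Y$.

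**Spread bases.** A uniform sample may need order $\mu r\log r$ rows to span the row space. A typical column may then contain order $\log r$ corruptions within the sample. We avoid this loss by constructing bases that contain any given row with small probability. The construction is greedy base packing, as in [21, 23], with a cap on the loads.

> **Spread**$(A)$, for a matrix $A$ with $m$ rows
>
> 1. Give every row load $0$.
> 2. For $t=1,\dots,w\ell$:
>    - Scan the rows of load less than $4\ell$ in nondecreasing order of load, breaking ties arbitrarily.
>    - Put a row into $B_t$ if it is outside the span of the rows already in $B_t$.
>    - After the scan, add $1$ to the load of each row in $B_t$.
> 3. Return $B_t$ for a uniformly random $t$.

**Patching.** Suppose that $X$ equals $\bar M$ outside a few unknown lines. Those lines of $X$ may be entirely wrong, whereas each line of $\bar Y$ has few errors. The next procedure combines the two matrices. Its scores follow the weight-doubling method for fractional matchings and vertex covers; see, e.g., [11].

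> **Patch**$(X)$
>
> 1. Make every line active, with score $0$.
> 2. For $k=\ell,\ell-1,\dots,0$:
>    - For each active line $v$, let $n_v$ be the number of nonzeros of $X-\bar Y$ on $v$ within the submatrix of active rows and columns.
>    - Compute $\hat n_v\in[n_v,2n_v]$ by Lemma 7, and add $2^{-k}\hat n_v$ to the score of $v$.
>    - Then deactivate all lines whose score is at least $8s$.
> 3. Return the matrix equal to $X$ on the active submatrix and to $\bar Y$ elsewhere.

**Recovering the core.** Algorithm 2 keeps a table $Z$ that approximates $\bar M$, together with sets of rows and columns that nearly span $\bar M$. Each round enlarges these sets at random, interpolates $Z$ from them, and patches the result. Kelner et al. [16] also alternate between recovering most lines and repairing the others, in a numerical algorithm for matrix completion.

**Extension.** Given $\bar M$, a row of $M^*$ is determined by its entries on any column basis. Changing basis explicitly would cost $r^2$ operations per row. We instead identify a correct candidate by random fingerprints [10], and compute only a short syndrome of the errors. Roche [22] uses such syndromes to correct matrix products. Below, $H_{n,k}$ is the $n\times2k$ Vandermonde matrix of Lemma 6.

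> **Algorithm 1: Exact RPCA**
>
> **Input:** access to $Y$; parameters $r,\mu$.
>
> *Phase I: Core.*
>
> 1. Draw $m$ row indices and $m$ column indices uniformly with replacement, and read the resulting matrix $\bar Y$.
> 2. Run Algorithm 2 independently $36L$ times, and use the entrywise majority as $\bar M$.
>
> *Phase II: Extension.*
>
> 3. Find a nonsingular $r\times r$ submatrix $W=\bar M_{I_0J_0}$. Let $H=H_{r,\min\{s,r\}}$.
> 4. For $t=1,\dots,L$, set $J_t\leftarrow\mathrm{Spread}(\bar M^\top)$ and $G_t\leftarrow(\bar M_{I_0J_t})^{-1}W$. Draw $z$ uniformly from $\Gamma^r$, and store all $G_tz$ and $G_tH$.
> 5. For each row $i$ of $Y$:
>    - Compute the $L$ numbers $Y_{iJ_t}(G_tz)$, and choose a $t$ that gives their majority value.
>    - Decode a sparse vector $e$ from $eH=Y_{iJ_0}H-Y_{iJ_t}(G_tH)$ by Lemma 6.
>    - Set $C_{i:}\leftarrow Y_{iJ_0}-e$.
> 6. Apply steps 4 and 5 to the transposed matrices to obtain $R$.
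>
> **Output:** $(C,W,R)$.

> **Algorithm 2: Core recovery**
>
> **Input:** $\bar Y$.
>
> Set $T=\ell+5$, $Z\leftarrow\bar Y$ and $I^0,J^0\leftarrow\emptyset$. For $t=1,\dots,T$:
>
> 1. Sample each line independently with probability $q_t=\min\{32/w,\ 2^tr/m\}$. Let $I$ be $I^0$ together with the sampled rows, and let $J$ be $J^0$ together with the sampled columns.
> 2. Abort if $Z_{I:}$ or $Z_{:J}$ has rank greater than $2700\,srT$.
> 3. Find a largest nonsingular submatrix $Z_{I'J'}$ of $Z_{IJ}$. Let $X=Z_{:J'}(Z_{I'J'})^{-1}Z_{I':}$, stored in factored form. If $Z_{IJ}$ has rank zero, let $X=0$.
> 4. Set $I^0\leftarrow\mathrm{Spread}(Z_{:J})$ and $J^0\leftarrow\mathrm{Spread}((Z_{I:})^\top)$.
> 5. Set $Z\leftarrow\mathrm{Patch}(X)$.
>
> **Output:** $Z$.

A run that reaches an undefined step or exceeds the stated operation count is stopped and counted as a failure.

## 4 Main Results

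### 4.1 Analysis of Algorithm 1

Call the sample drawn in step 1 *regular* if both of the following hold.

- $\bar M$ has rank $r$ and is redundant.
- Counting repetitions, each row of $S^*$ has at most $s$ nonzeros in the sampled columns, and each column of $S^*$ has at most $s$ nonzeros in the sampled rows.

We give one theorem for each phase.

**Theorem 1 (Core recovery).** *Let $\bar Y=\bar M+\bar S$ be $m\times m$. Suppose that $\bar M$ is redundant of rank $r$, and that $\bar S$ has at most $s$ nonzeros on each line. Then Algorithm 2 returns $\bar M$ with probability at least $2/3$, using $\widetilde O(m^2+r^\omega)$ operations.*

**Theorem 2 (Extension).** *Suppose that the sample is regular and $\bar M$ is known. Then Phase II returns a skeleton of $M^*$ with probability $1-O(d^{-2})$. It reads at most $(L+1)r(d_1+d_2)$ entries and uses $O(rd\log d)+\widetilde O(m^2+r^\omega)$ operations.*

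Together they give our main result.

**Corollary 1 (Exact recovery).** *Suppose that*
$$\alpha\le\frac{c}{\mu r},\qquad c=5\cdot10^{-6}.$$
*Then Algorithm 1 returns a skeleton of $M^*$ with probability $1-O(d^{-2})$. It reads $O(rd\log d+\mu^2r^2\log^2d)$ entries of $Y$, and its number of operations is*
$$O(rd\log d)+\widetilde O(\mu^2r^2+r^\omega).$$

The corruptions can then be listed in time nearly linear in the size of $Y$.

**Corollary 2 (The sparse part).** *Under the same assumption, $S^*$ can be computed with probability $1-O(d^{-2})$ in $O(d_1d_2\log d)$ further operations.*

The running time does not rely on storing long numbers at unit cost.

**Corollary 3 (Integer data).** *Suppose that $Y$ and $M^*$ have integer entries of magnitude at most $2^B$. Then Corollary 1 holds with all arithmetic performed on integers of $O(B+\log d)$ bits, after drawing one random prime of that length.*

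**Remark 1 (Time complexity).** The term $rd\log d$ dominates when $\mu^2r+r^{\omega-1}\le d/\mathrm{polylog}(d)$. For constant $\mu$, this covers $r\le d^{0.72}$. The two-factor output of [26] can be obtained by forming $CW^{-1}$, at an extra cost of $O(r^{\omega-1}d)$. Even with this step and classical multiplication, the total is only $O(r^2d+rd\log d)+\widetilde O(\mu^2r^2+r^3)$.

**Remark 2 (Robustness).** The order $1/(\mu r)$ cannot be improved. Let $M^*$ consist of $r$ disjoint all-ones blocks of side $d/(\mu r)$. At $\alpha=1/(\mu r)$, the corruption can double one block, and the result is another admissible low-rank matrix.

### 4.2 A Lower Bound

**Theorem 3 (Entries that must be read).** *For each $a\in(0,1]$ there are $c_a,C_a>0$ with the following property. Let $d_1=d_2=d$, $\mu\ge4$ and $\alpha=a/(\mu r)$. Suppose that $d/(\mu r)$ is an integer and is at least $C_a\log d$. If a randomized algorithm determines $M^*$ with probability at least $2/3$ on every instance satisfying (i) and (ii), then in the worst case it reads at least*
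$$c_a\,(rd\log d+\mu^2r^2)$$
*entries. This holds even if it chooses the entries adaptively.*

Thus the first term in Corollary 1 is optimal up to a constant, and the second up to logarithms. The third is the cost of inverting $W$. We do not know whether it is necessary.

## 5 Proofs

### 5.1 Proof of Theorem 1

The routines of Lemmas 5 and 7 are called fewer than $m^5$ times, and each call errs with probability at most $(md)^{-10}$. We analyze an ideal run, in which every erroneous answer is replaced by a correct one and step 2 is omitted. We account for both changes at the end.

Consider one round, with table $Z$ and sets $I,J$.

- Row $i$ is *clean* if $Z_{iJ}=\bar M_{iJ}$.
- Row $i$ is *good* if it is clean and $\bar M_{i:}$ lies in the span of $\{\bar M_{i':}: i'\in I\text{ clean}\}$.

Clean and good columns are defined symmetrically. A line that is not good is *bad*. We need three lemmas, which are proved in Section 6. The last two assume correct answers from the routines just mentioned.

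**Lemma 1 (Interpolation).** *If row $i$ and column $j$ are good, then $X_{ij}=\bar M_{ij}$.*

**Lemma 2 (Spread).** *Suppose that $A$ differs from a row-redundant matrix $A^*$ in $g$ rows. Then $B=\mathrm{Spread}(A)$ indexes linearly independent rows of $A$, and*
$$\Pr[i\in B]\le\frac4w\ \text{ for all } i,\qquad \mathbb E\operatorname{rank}A^*_{B:}\ge\operatorname{rank}A^*-\frac{6g}{w}.$$
*Both bounds refer only to the final uniform draw. If $g=0$, then $B$ is always a row basis. If $A$ has at most $m$ columns and rank at most $\rho$, the cost is $\widetilde O(m^2+\rho^\omega)$.*

**Lemma 3 (Patch).** *If $X$ equals $\bar M$ outside $b$ lines, then $\mathrm{Patch}(X)$ differs from $\bar M$ in at most $21sb$ entries. For $X$ in the factored form of step 3, the cost is $\widetilde O(m^2)$.*

*Proof of Theorem 1.* Let $b_t=b_t^{\rm row}+b_t^{\rm col}$ be the number of bad lines in round $t$. Let $N_t$ be the number of wrong entries of $Z$ at the end of that round. Lemmas 1 and 3 give
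$$N_t\le21sb_t. \tag{1}$$

Let $\mathcal F_t$ contain all randomness through round $t$, except for the final draws in that round's two calls to Spread. Then $b_t$ and the new table are determined by $\mathcal F_t$. Given $\mathcal F_t$, the new sets $I^0$ and $J^0$ are independent, and each contains any given line with probability at most $4/w$.

**The new sets nearly span.** Write $\delta(I)=r-\operatorname{rank}\bar M_{I:}$ and $\delta(J)=r-\operatorname{rank}\bar M_{:J}$. In round $t$, the columns in $J$ span all good columns of $\bar M$. Redundancy therefore gives $\delta(J)\le b_t^{\rm col}/w$.

The input $Z_{:J}$ to Spread differs from the row-redundant matrix $\bar M_{:J}$ in at most $b_t^{\rm row}$ rows. Since $\operatorname{rank}\bar M_{I^0:}\ge\operatorname{rank}\bar M_{I^0J}$, Lemma 2 yields
$$\mathbb E[\delta(I^0)\mid\mathcal F_t]\le\frac{b_t^{\rm col}+6b_t^{\rm row}}w.$$
Adding the corresponding bound for columns, we obtain
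$$\mathbb E[\delta(I^0)+\delta(J^0)\mid\mathcal F_t]\le\frac{7b_t}{w}. \tag{2}$$

**Lines that are not clean.** From now on, $I$ and $J$ are the sets of round $t+1$. Given $\mathcal F_t$, each contains any given line with probability at most $36/w$. A row fails to be clean only if it has a wrong entry in a column of $J$, and similarly for columns. By (1) and $w=10^4s$, the conditional expectation of the number of lines that are not clean is at most
$$\frac{72N_t}{w}\le\frac{b_t}4. \tag{3}$$

**Clean lines that are bad.** Condition also on $I^0$ and $J$. This fixes the set of clean rows, while the new row sample remains independent. Let $I^0_c$ be the set of clean rows in $I^0$. Apply Lemma 8 to the clean rows of $\bar M$, starting from the span of those in $I^0_c$. It shows that the expected number of clean bad rows is at most $\delta(I^0_c)/q_{t+1}$.

We always have $\delta(I^0_c)\le r$. Moreover, $\delta(I^0_c)-\delta(I^0)$ is at most the number of wrong entries in $I^0\times J$. Given $\mathcal F_t$, the sets $I^0$ and $J$ are independent, so this number has expectation at most $(4/w)(36/w)N_t$.

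The same argument applies to columns. By (1) and (2), the conditional expectation of the number of clean bad lines is at most
$$\frac1{q_{t+1}}\min\Big\{2r,\ \frac{7b_t}w+\frac{288N_t}{w^2}\Big\}\le\frac1{q_{t+1}}\min\Big\{2r,\ \frac{8b_t}w\Big\}. \tag{4}$$

**Contraction.** Put $\beta_t=4m2^{-t}$, so that $q_{t+1}=\min\{32/w,\ 8r/\beta_t\}$. Trivially $b_1\le2m=\beta_1$. If $\mathbb Eb_t\le\beta_t$, then (3) and (4) give
$$\mathbb Eb_{t+1}\le\frac{\beta_t}4+\frac{\min\{2r,\ 8\beta_t/w\}}{q_{t+1}}=\frac{\beta_t}2=\beta_{t+1}.$$
Thus $\mathbb Eb_T\le\beta_T\le1/8$. Since $b_T$ is a nonnegative integer, it is zero with probability at least $7/8$. In that case $Z=\bar M$ by (1).

**Ranks and running time.** Let $\rho_t$ be the larger of the two ranks in step 2 of round $t$, and put $\rho_0=0$. Let $e_t$ count the wrong entries on the lines sampled in step 1 of that round.

The sets $I^0,J^0$ that enter round $t$ have at most $\rho_{t-1}$ elements each. The sampled rows of $Z$ have rank at most $r+e_t$, and so do the sampled columns. Hence $\rho_t\le\rho_{t-1}+r+e_t$.

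We have $\mathbb EN_{t-1}\le21s\beta_{t-1}$ for all $t\ge1$. For $t=1$ this holds because $N_0\le sm$. It follows that
$$\mathbb Ee_t\le2q_t\,\mathbb EN_{t-1}\le336\,sr,\qquad \mathbb E\max_t\rho_t\le337\,srT.$$
By Markov's inequality, the test in step 2 would be triggered with probability at most $1/8$. The actual run therefore returns $\bar M$ with probability at least $3/4-m^5(md)^{-10}\ge2/3$.

Lemma 5, with $k=2700\,srT+1=\widetilde O(r)$, performs the test in step 2 and finds the submatrix in step 3. Together with Lemmas 2 and 3, this shows that each of the $T$ rounds costs $\widetilde O(m^2+r^\omega)$. ∎

### 5.2 Proof of Theorem 2

All calls to Lemma 5 are correct with probability $1-O(d^{-2})$. As before, we analyze the run with correct answers.

By Lemma 2 with $g=0$, each $J_t$ is a column basis of $\bar M$. Since $I_0$ is a row basis, $\bar M_{I_0J_t}$ is nonsingular. The rows in $I_0$ also span the row space of $M^*$. Writing $M^*_{i:}=y^\top M^*_{I_0:}$, we find
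$$M^*_{iJ_t}G_t=y^\top W=M^*_{iJ_0}. \tag{5}$$

Fix a row $i$, and let $x_t=Y_{iJ_t}G_t$. The algorithm never forms these vectors. Row $i$ has at most $s$ corruptions in the sampled columns, so $J_t$ meets one with probability at most $4s/w=1/2500$, independently over $t$. The probability that this happens for at least half of the values of $t$ is at most
$$2^L\,2500^{-L/2}=25^{-L}\le d^{-4}.$$
Otherwise, (5) shows that $x_t=M^*_{iJ_0}$ for a strict majority of $t$.

If $x_t\ne M^*_{iJ_0}$, then $x_tz=M^*_{iJ_0}z$ with probability at most $1/|\Gamma|$, because $z$ is independent of $x_t$. Take a union bound over $i$ and $t$. With probability $1-O(d^{-2})$, the index $t$ chosen for every row $i$ satisfies $x_t=M^*_{iJ_0}$. For that index,
$$Y_{iJ_0}H-Y_{iJ_t}(G_tH)=S^*_{iJ_0}H.$$
The vector $S^*_{iJ_0}$ has at most $\min\{s,r\}$ nonzeros, so Lemma 6 recovers it. Hence $C=M^*_{:J_0}$, and by symmetry $R=M^*_{I_0:}$.

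Steps 3 and 4 cost $\widetilde O(m^2+r^\omega)$. For each row, step 5 reads at most $(L+1)r$ entries. It spends $O(rL)$ operations on the fingerprints and their majority, and $O(rs)$ on the syndrome and its decoding. Summing over all rows and columns gives the stated bounds. ∎

### 5.3 Proof of Corollary 1

The following lemma is proved in Section 6.4.

**Lemma 4 (Sampling).** *If $\alpha\le c/(\mu r)$, the sample is regular with probability $1-O(d^{-3})$.*

Fix a regular sample. By Theorem 1 and Hoeffding's inequality, a strict majority of the $36L$ runs return $\bar M$, except with probability $e^{-2L}\le d^{-2}$. Theorem 2 then applies. Phase I reads $m^2$ entries, and $m=O(\mu r\log d)$. This gives both bounds. ∎

### 5.4 Proof of Corollary 2

Assign the columns independently and uniformly to $\lceil d_2/r\rceil$ buckets, and let $K$ be the $0/1$ assignment matrix. The product
$$S^*K=YK-C\big(W^{-1}(RK)\big)$$
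costs $O(d_1d_2)$ operations. Here $W^{-1}$ is computed once, within the budget of Corollary 1.

The entry of $S^*K$ in row $i$ and in the bucket of column $j$ equals $S^*_{ij}$, unless another corruption in row $i$ falls in the same bucket. That event has probability at most $\alpha r\le1/4$. An entrywise majority over $O(\log d)$ independent assignments gives $S^*$ with the stated probability. ∎

### 5.5 Proof of Corollary 3

The proofs of Theorems 1 and 2 are valid over any field in which the elements of $\Gamma$ are distinct and nonzero. Let $P=2^{B+1}(md)^4$, and choose a uniformly random prime in $[P,2P]$. We show that a regular sample is likely to remain regular modulo this prime.

Edmonds' base packing theorem [8] states that a matroid of rank $r$ on a ground set $E$ has $w$ disjoint bases if and only if $|D|\ge w\,(r-\operatorname{rank}(E\setminus D))$ for all $D\subseteq E$. Over any field, redundancy is therefore equivalent to having $w$ disjoint row bases and $w$ disjoint column bases.

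For $\bar M$, these bases are certified by $2w$ nonzero $r\times r$ minors. Each minor has magnitude at most $r!\,2^{Br}\le P^r$. So at most $2wr\le m$ primes in $[P,2P]$ divide one of them. The interval contains $\Omega(P/\log P)$ primes, and thus all the minors remain nonzero with probability $1-O(d^{-2})$.

Reduction modulo a prime increases neither the rank of $M^*$ nor the support of $S^*$. The algorithm therefore returns the residues of $C$, $W$ and $R$. Their entries are entries of $M^*$, and these are determined by their residues because $P>2^{B+1}$. ∎

### 5.6 Proof of Theorem 3

Put $n=d/(\mu r)$. By averaging, it suffices to give input distributions on which every deterministic algorithm that reads at most $Q$ entries is likely to fail. Taking $C_a$ large makes $d$ large, and makes the $o(1)$ terms below as small as required.

**The term $\mu^2r^2$.** Let $S^*=0$. Place $r-1$ fixed, disjoint all-ones blocks of side $n$ in the first $\lfloor d/2\rfloor$ rows and columns. Place one more such block on uniformly random $n$-subsets of the remaining rows and columns. The resulting matrix has rank $r$ and is $\mu$-incoherent.

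Until it hits the random block, the algorithm reads a fixed sequence of positions. Each lies in the block with probability at most $(2n/d)^2=4/(\mu r)^2$. If $Q\le\mu^2r^2/12$, the probability of a hit is at most $1/3$. Without a hit the output is a fixed matrix, which is correct with probability $o(1)$.

If $\mu>d^{2/3}$, then $\mu^2r^2\gtrsim rd\log d$ and we are done. We now assume $\mu\le d^{2/3}$.

**The term $rd\log d$.** Draw $A$ uniformly from $\{\pm1\}^{d\times r}$. Let $M^*$ consist of $r$ groups of $n$ columns followed by zero columns, where each column in group $j$ equals $A_{:j}$.

Put $\gamma=a/6$, and treat the rows independently as follows. With probability $1-1/\mu$, leave the row intact. Otherwise choose one group uniformly, and flip each sign of the row in that group independently with probability $\gamma$.

By Lemma 9(b), $A^\top A\succeq(d/2)\,\mathrm{Id}$ except with probability $re^{-d/(8r)}$. On this event assumption (i) holds. The number of corruptions on any line is dominated by a binomial variable with mean $\gamma n$. By Lemma 9(a), assumption (ii) holds except with probability $2d\,2^{-an}$. The instance is therefore admissible with probability $1-o(1)$.

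The likelihood of the algorithm's transcript is a product over rows. Given the transcript, the rows of $A$ are thus independent. Call a row *quiet* if at most $4Q/d$ of its entries were read, and the entries read within each group all agree. With probability $1-o(1)$, at least $d/2$ rows are intact, and then at least $d/4$ rows are quiet.

Consider a quiet row in which $k_j$ entries were read in group $j$. Let $\eta=\mu^{-1}\gamma^{4Q/(rd)}$. We claim that no value of this row of $A$ has posterior probability greater than $1/(1+\eta)$.

If some $k_j=0$, every value has posterior probability at most $1/2$, and the claim holds. Otherwise let $x\in\{\pm1\}^r$ be the signs that were seen. The likelihood of $x$ lies in $[3/4,1]$. The likelihood of $x$ with coordinate $j$ reversed is $\gamma^{k_j}/(\mu r)$, and all other values have likelihood zero. By convexity, $\sum_j\gamma^{k_j}/(\mu r)\ge\eta$, which proves the claim.

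If $Q\le rd\log d/(24\log(1/\gamma))$, then $\eta\ge d^{-5/6}$. The probability of determining all of $A$ is then at most
$$(1+d^{-5/6})^{-d/4}+o(1)=o(1).$$
Combining the two lower bounds proves the theorem. ∎

## 6 Proofs for Technical Lemmas

### 6.1 Proof of Lemma 1

Pad $(Z_{I'J'})^{-1}$ with zeros to obtain a matrix $G$ indexed by $J\times I$. Then $X=Z_{:J}GZ_{I:}$. Since $Z_{I'J'}$ has the same rank as $Z_{IJ}$, we also have $Z_{IJ}GZ_{IJ}=Z_{IJ}$.

Because $i$ and $j$ are good, there are vectors $u$ and $v$ with $\bar M_{i:}=u^\top\bar M_{I:}$ and $\bar M_{:j}=\bar M_{:J}v$. Here $u$ is supported on clean rows and $v$ on clean columns. Consequently,
$$Z_{iJ}=\bar M_{iJ}=u^\top Z_{IJ},\qquad Z_{Ij}=\bar M_{Ij}=Z_{IJ}v.$$
It follows that
$$X_{ij}=u^\top Z_{IJ}GZ_{IJ}v=u^\top Z_{IJ}v=\bar M_{iJ}v=\bar M_{ij}.\qquad∎$$

### 6.2 Proof of Lemma 2

Each $B_t$ is independent by construction. A row belongs to at most $4\ell$ of the $w\ell$ sets, which gives the bound $4/w$.

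**Few rows reach the cap.** Call row $i$ *faithful* if $A_{i:}=A^*_{i:}$, and let $a_i(t)$ be its load after step $t$. For every integer $\lambda$, define
$$F_\lambda(t)=\sum_{i\text{ faithful}}(a_i(t)-\lambda)_+,\qquad n_\lambda(t)=F_{\lambda-1}(t)-F_\lambda(t).$$
Thus $n_\lambda(t)$ counts the faithful rows with load at least $\lambda$.

The increase $F_\lambda(t+1)-F_\lambda(t)$ is the number of faithful rows $i\in B_{t+1}$ with $a_i(t)\ge\lambda$. If there are any such rows, all rows of load less than $\lambda$ were scanned before them. They are therefore independent modulo the span of the faithful rows of load less than $\lambda$.

That span is obtained by deleting $g+n_\lambda(t)$ rows of $A^*$. By redundancy, its codimension in the row space of $A^*$ is at most $(g+n_\lambda(t))/w$. Hence
$$F_\lambda(t+1)\le\Big(1-\frac1w\Big)F_\lambda(t)+\frac1wF_{\lambda-1}(t)+\frac gw.$$
Initially $F_\lambda(0)\le m(-\lambda)_+$. Induction on $t$ gives
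$$F_\lambda(t)\le m\,\mathbb E(\xi_t-\lambda)_++\frac{tg}w,\qquad \xi_t\sim\mathrm{Bin}(t,1/w).$$
Using $x_+\le2^x$, $\mathbb E\,2^{\xi_{w\ell}}\le e^\ell$ and $m\le2^\ell$, we obtain
$$F_{3\ell}(w\ell)\le m(e/8)^\ell+g\ell<1+g\ell.$$
Each faithful row that reaches load $4\ell$ contributes $\ell$ to the left side. So there are at most $g$ such rows.

**Rank of the returned set.** Every $B_t$ spans all faithful rows that never reach the cap. These omit at most $2g$ rows of $A^*$, so $|B_t|\ge\operatorname{rank}A^*-2g/w$.

The expected number of unfaithful rows in $B$ is at most $4g/w$, and its faithful rows are independent rows of $A^*$. This proves the rank bound. When $g=0$, every $B_t$ is independent and has at least $\operatorname{rank}A$ elements, so it is a basis.

**Cost.** Find a column basis of $A$ by Lemma 5. Restricting to these columns preserves all dependencies among rows.

In each step, use Lemma 5 to find a row basis for each of the at most $4\ell$ classes of equal load. Break ties by scanning these rows first within their class, so that no other row can be selected. It remains to find the lexicographically first row basis of a matrix with at most $4\ell\rho$ rows and $\rho$ columns. Fast Gaussian elimination [14] does this in $O(\ell\rho^\omega)$ operations. There are $w\ell=\widetilde O(1)$ steps. ∎

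### 6.3 Proof of Lemma 3

View the support of $X-\bar Y$ as a bipartite graph whose vertices are the lines. In pass $k$, add weight $2^{-k}$ to every edge whose two endpoints are active. No edge receives total weight greater than $2$. Let $y_v$ be the total weight at line $v$. After every pass, the score of $v$ lies in $[y_v,2y_v]$.

We first show that $y_v\le24s$. Before the last pass in which $v$ takes part, $y_v<8s$. Its increase in the first pass is at most $2^{-\ell}m\le1$. Since degrees never increase, its increase in any later pass is at most twice the preceding increase, and so is less than $16s$.

Let $\mathcal B$ be the given set of $b$ lines. An edge with no endpoint in $\mathcal B$ is a nonzero position of $\bar S$. Such edges contribute at most $2s$ to any $y_v$. A deactivated line outside $\mathcal B$ has $y_v\ge4s$, so at least $2s$ of its weight lies on edges to $\mathcal B$. The edges meeting $\mathcal B$ have total weight at most $24sb$. Thus at most $12b$ lines outside $\mathcal B$ are deactivated.

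Every wrong entry of the output lies on a deactivated line or on a line of $\mathcal B$. A deactivated line is copied from $\bar Y$, so it has at most $s$ errors. A line that survives pass $k=0$ differs from $\bar Y$ in fewer than $8s$ places, so it has at most $9s$ errors. The total is at most $12sb+9sb=21sb$.

Multiplying a vector by a submatrix of $X-\bar Y$, or by its transpose, costs $O(m^2)$. Lemma 7 needs $\widetilde O(1)$ such products in each pass. The final active submatrix of $X-\bar Y$ has fewer than $8s$ nonzeros per row. After padding it with zeros, we recover it by Lemma 6 from its product with $H_{m,8s}$. The total cost is $\widetilde O(m^2)$. ∎

### 6.4 Proof of Lemma 4

Let $\bar U$ and $\bar V$ consist of the sampled rows of $U^*$ and $V^*$. The matrix $\bar U^\top\bar U$ has mean $(m/d_1)\,\mathrm{Id}$, and it is a sum of independent terms of norm at most $\mu r/d_1$. By Lemma 9(b),
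$$\bar U^\top\bar U\succeq\frac m{2d_1}\,\mathrm{Id}$$
except with probability $re^{-m/(8\mu r)}\le re^{-w/4}$. The same holds for $\bar V$, with $d_2$ in place of $d_1$.

On these events, $\bar M=\bar U\Sigma^*\bar V^\top$ has rank $r$. The orthogonal projector $\Pi$ onto its column span satisfies
$$\Pi_{ii}=\bar U_{i:}(\bar U^\top\bar U)^{-1}\bar U_{i:}^\top\le\frac{2\mu r}m\le\frac1w.$$
Let $\Pi'$ project onto the vectors in that span which are supported on a set $D$. Then $\Pi'\preceq\Pi$, so
$$\operatorname{rank}\Pi'=\sum_{i\in D}\Pi'_{ii}\le\frac{|D|}w.$$
Thus $\bar M$ is row-redundant. By symmetry it is redundant.

For a fixed row of $S^*$, the number of sampled columns containing a nonzero is binomial. Its mean is at most $\alpha m\le3cw\le s/6$. By Lemma 9(a), it exceeds $s$ with probability at most $2^{-s}\le d^{-4}$. The same holds for columns, and a union bound over all lines completes the proof. ∎

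## Appendix A: Supporting Lemmas

**Lemma 5 (from [7, Theorem 1.1]).** *Let $A$ be a matrix over a field, with at most $m$ rows and $m$ columns, and let $k\ge1$. A nonsingular submatrix of order $\min\{k,\operatorname{rank}A\}$ can be found in $\widetilde O(m^2+k^\omega)$ operations, with failure probability at most $(md)^{-10}$.*

The cited theorem finds $\min\{k,\operatorname{rank}A\}$ independent columns with high probability in $\widetilde O(\operatorname{nnz}(A)+k^\omega)$ field operations. A second application, to the transpose of those columns, selects the rows. To reach the stated failure probability, repeat $O(\log d)$ times, test each candidate by elimination, and keep the largest nonsingular one.

**Lemma 6 (Syndrome decoding [19]).** *Let $k\le n$, and let $H_{n,k}$ have entries $j^{\,t}$ for $1\le j\le n$ and $0\le t<2k$. Work over a field in which $1,\dots,n$ are distinct and nonzero. A row vector $e$ with at most $k$ nonzeros can be recovered from $eH_{n,k}$ in $O(nk)$ operations.*

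This is standard Reed–Solomon decoding. The Berlekamp–Massey algorithm gives the error locator in $O(k^2)$ operations. Testing the $n$ possible roots gives the support, and a Vandermonde system gives the values in $O(k^2)$ further operations.

The next lemma is a form of probabilistic counting [9].

**Lemma 7 (Support sizes).** *Let $\Delta$ have at most $m$ rows and $m$ columns, with $n_i$ nonzeros in row $i$. From $\widetilde O(1)$ products $\Delta x$ and $\widetilde O(m)$ further operations, one can compute $\hat n_i\in[n_i,2n_i]$ for all $i$, with failure probability at most $(md)^{-10}$.*

*Proof.* For $\pi\in\{1,2^{-1},\dots,2^{-\ell-3}\}$, draw $x$ with independent coordinates. Each coordinate is uniform in $\Gamma$ with probability $\pi$, and zero otherwise. The probability that $(\Delta x)_i\ne0$ is within $1/|\Gamma|$ of $f_\pi=1-(1-\pi)^{n_i}$. With $O(\log d)$ repetitions, all empirical frequencies $\hat f_\pi$ are within $0.01$ of $f_\pi$, except with the stated probability.

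For row $i$, take the largest $\pi$ with $\hat f_\pi\le1/4$, and set $\hat n_i=3\hat f_\pi/(2\pi)$. Such a $\pi$ exists, because the smallest one has $f_\pi\le1/8$. If $n_i=0$, then $\hat n_i=0$.

Otherwise $\pi<1$. Put $u=\pi n_i$. Then $2u\ge f_{2\pi}\ge0.24$ and $1-e^{-u}\le f_\pi\le0.26$, so $u\in[0.12,0.31]$. Since $u-u^2/2\le f_\pi\le u$, we obtain $\hat f_\pi\in[0.76u,1.09u]$. Hence $\hat n_i\in[n_i,2n_i]$. ∎

The following is the sampling lemma of Karger, Klein and Tarjan [15], stated for vectors.

**Lemma 8.** *Let $v_1,\dots,v_n$ lie in a vector space that has a subspace $V_0$ of codimension $\delta$. Select each vector independently with probability $q$. The expected number of vectors outside the span of $V_0$ and the selected vectors is at most $\delta/q$.*

*Proof.* Reveal the selections in order. Let $N$ count the vectors that, when reached, lie outside the span of $V_0$ and the earlier selections. Each of them is selected with probability $q$, and if selected it raises the dimension by one. Thus $q\,\mathbb EN\le\delta$. Every vector outside the final span is counted by $N$. ∎

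**Lemma 9 (Chernoff bounds).**

*(a) If $\xi$ is binomial and $t\ge6\,\mathbb E\xi$, then $\Pr[\xi\ge t]\le2^{-t}$.*

*(b) ([25, Theorem 1.1].) Let $\Xi$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$, and suppose that $\mathbb E\,\Xi=\lambda\,\mathrm{Id}$. Then $\Pr[\lambda_{\min}(\Xi)\le\lambda/2]\le re^{-\lambda/(8b)}$.*
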